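# The Relative Error of the Hook-Length Likelihood for Preference DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jagabathula, Mitrofanov and Vulcano fit a multinomial logit (MNL) model to preference DAGs by replacing the probability of each DAG with a product over its reachability sets. We ask by what factor this can inflate the negative log-likelihood. If every product has at most $k$ ancestors, the worst factor is exactly $k/H_k$, where $H_k$ is the harmonic number. If every set of ancestors has width at most $w$, the worst factor lies between $w/H_w$ and $4w/H_w$, and it equals $w/H_w$ for $w\ge10^7$. We then give a corrected formula, convex in the log-weights and exact on rooted forests, whose factor is at most $4$ for all DAGs and all positive weights.

## 1. Preliminaries on DAGs

Let $D$ be a DAG on a set $\mathcal N$ of $n$ products with weights $v_a>0$. Write $a\succ j$ if a nonempty directed path leads from $a$ to $j$, so that $a$ is preferred to $j$. The *ancestors* of $j$ are $A_j=\{a:a\succ j\}$, and the *descendants* of $a$ are $B_a=\{j:a\succ j\}$. The reachability set, or *hook*, of $a$ is $\Psi(a)=B_a\cup\{a\}$. For a vector $x$ put $x(C)=\sum_{a\in C}x_a$, and let
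$$t_a=v(B_a)/v_a .$$

A *chain* is a possibly empty set of pairwise comparable nodes. The *width* of a set is the largest number of pairwise incomparable nodes in it. By Dilworth's theorem, a set of width at most $w$ can be partitioned into $w$ chains. We use the parameters
$$k(D)=\max_j|A_j|,\qquad w(D)=\max_j\operatorname{width}(A_j).$$
If all edges point from a purchased product to a rejected one, then $k(D)$ is at most the number of distinct products the customer bought. The orders with $w(D)\le1$ are the rooted forests, of any depth. The *v-degree* of $D$ is $\sum_j(\operatorname{indegree}(j)-1)_+$. Logarithms are natural, and $H_k=\sum_{i\le k}1/i$.

An MNL ranking lists the products in increasing order of independent exponential clocks $T_a$ with rates $v_a$. Let $\lambda(D)$ be the probability that $T_a<T_j$ whenever $a\succ j$. Computing it is #P-hard already for equal weights (Brightwell and Winkler 1991). Jagabathula, Mitrofanov and Vulcano (2022), henceforth JMV, use instead
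$$\tilde\lambda(D)=\prod_a\frac{v_a}{v(\Psi(a))}.$$
This is exact on rooted forests (Jagabathula and Vulcano 2018). The corresponding losses are
$$L=-\log\lambda(D),\qquad \tilde L=-\log\tilde\lambda(D)=\sum_a\log(1+t_a).$$

JMV prove that $L\le\tilde L$. They also prove that the difference tends to zero if every descendant has $o(n^{-2})$ times the weight of each of its ancestors. On their data, however, they judge the approximation by its *percentage* error. We therefore ask: **how large can $\tilde L/L$ be with no assumption on the weights, and can the formula be corrected so that this ratio stays bounded?**

## 2. Bounds on the relative error

Define $b_k(t)=\frac1k\sum_{i=1}^k\log(1+t/i)$.

**Proposition 1.** *If $k(D)\le k$, then for all positive weights*
$$L\ \ge\ \sum_a b_k(t_a)\ \ge\ \frac{H_k}{k}\,\tilde L .$$
*Thus $\tilde\lambda(D)\le\lambda(D)\le\tilde\lambda(D)^{H_k/k}$. For every $k\ge1$ the exponent is best possible.*

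Proposition 1 counts all ancestors, even in a deep forest where there is no error. The next result shows that the error is governed by the incomparable ones.

**Proposition 2.** *Let $w(D)\le w$, with $w\ge1$ an integer, and let the weights be positive.*

*(a) We have $\tilde L\le\min\{w,\,4w/H_w\}\,L$, and no factor below $w/H_w$ is valid for all such DAGs and weights.*

*(b) If $w\ge10^7$, then $\tilde L\le (w/H_w)\,L$.*

*(c) If $D$ has v-degree one, then $\tilde L\le\frac43L$, and $\frac43$ is best possible.*

We do not know whether (b) also holds for $2\le w<10^7$.

The error arises because $\tilde L$ charges the full weight of $j$ to every ancestor of $j$. To correct it, let each $j$ choose a random chain in $A_j$, and let $p_{aj}$ be the probability that this chain contains $a$. Let $\mathcal P$ be the polytope of all arrays $(p_{aj})_{a\succ j}$ obtained in this way. Define
$$L^\sharp=\max_{p\in\mathcal P}\ \sum_a\Phi_a(p),\qquad 
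\Phi_a(p)=\int_0^1\log\Bigl(1+\sum_{j\in B_a}\frac{v_j}{v_a}\min\Bigl\{1,\frac{p_{aj}}u\Bigr\}\Bigr)du. \tag{1}$$

The integrals are elementary and concave in $p$. A random chain is a unit flow in the transitive closure of $D$, so (1) is a concave program of polynomial size. Each integrand is also a log-sum-exp function of $(\log v_a)_a$. Hence $L^\sharp$, like $\tilde L$, is convex in the log-weights.

**Proposition 3.** *Let $m$ be the number of nodes with an outgoing edge. For every DAG and all positive weights,*
$$L\ \le\ L^\sharp\ \le\ \min\{4L,\ L+m,\ \tilde L\}.$$
*In particular, $L^\sharp=L$ on rooted forests.*

## 3. Technical results

### 3.1. The likelihood in gap coordinates

For a nonnegative vector $x$, put
$$S_j(x)=\max\{x(C):C\subseteq A_j\text{ a chain}\},\qquad M(x)=\sum_jv_jS_j(x).$$
Unless stated otherwise, the $X_a$ are independent exponentials with rates $v_a$. The first lemma applies the transfer map of Stanley (1986) to the clocks.

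**Lemma 1.** *We have $\lambda(D)=\mathbb E\,e^{-M(X)}$. Given that the clocks respect $D$, the gaps $x_j=T_j-\max_{a\in A_j}T_a$, with $\max\emptyset=0$, satisfy $T_j=x_j+S_j(x)$ and have density*
$$f(x)=e^{L}\Bigl(\prod_av_a\Bigr)e^{-\langle v,x\rangle-M(x)},\qquad x\in\mathbb R^n_+ .$$

**Proof of Lemma 1:** Induction down the DAG gives $T_j=x_j+S_j(x)$. So $T\mapsto x$ is a piecewise linear bijection from the positive clock vectors respecting $D$ onto the positive orthant. In a topological order its Jacobian is unitriangular. Finally, $\langle v,T\rangle=\langle v,x\rangle+M(x)$. □

Since $S_j(x)\le x(A_j)$, the lemma recovers the inequality $L\le\tilde L$ of JMV.

### 3.2. DAGs with few ancestors

We quote the following special case of a known inequality.

**Generalized Hölder inequality in Finner (1992).** *Let $f_1,f_2,\dots$ be finitely many nonnegative functions of independent random variables, with each variable entering at most $k$ of the functions. Then $\mathbb E\prod_lf_l\le\prod_l(\mathbb Ef_l^k)^{1/k}$.*

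The shifts in the next lemma will be needed in Section 3.4.

**Lemma 2.** *Let $X_a$, $a\in I$, be independent exponentials with rates $r_a$. Each index $j$ in a finite set has a weight $u_j>0$ and $k$ slots. Slot $(j,i)$ has a shift $\alpha_{ji}\ge0$ and is either empty or holds one element of $I$. No element occupies two slots of the same $j$.*

*Put $Y_{ji}=\alpha_{ji}+X_a$ if the slot holds $a$, and $Y_{ji}=\alpha_{ji}$ if it is empty. Let $U_a$ be the sum of $u_j$ over the slots holding $a$. Then*
$$-\log\mathbb E\exp\Bigl(-\sum_ju_j\max_iY_{ji}\Bigr)\ \ge\ \frac1k\sum_{j,i}u_j\alpha_{ji}+\sum_{a\in I}b_k(U_a/r_a).$$

**Proof of Lemma 2:** Take further independent exponentials $Z_j$ with rates $u_j$. The expectation equals the probability that $Y_{ji}<Z_j$ for every slot.

Given $Z$, this probability is a product. Each empty slot contributes $\mathbf 1\{Z_j>\alpha_{ji}\}$. Each $a$ with $U_a>0$ contributes
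$$f_a=1-e^{-r_a(R_a)_+},\qquad R_a=\min_{(j,i)\text{ holding }a}(Z_j-\alpha_{ji}).$$
Every $Z_j$ enters exactly $k$ factors.

The $k$th moment of an empty slot's factor is $e^{-u_j\alpha_{ji}}$. Given $R_a>0$, memorylessness makes $R_a$ exponential with rate $U_a$. Moreover, $\mathbb Ef_a^k$ is the probability that $k$ independent clocks of rate $r_a$ all ring before $R_a$. Therefore
$$\mathbb Ef_a^k=\exp\Bigl(-\sum_{(j,i)\text{ holding }a}u_j\alpha_{ji}\Bigr)\prod_{l=1}^k\frac{lr_a}{lr_a+U_a}.$$
Finner's inequality gives the result. □

**Proof of Proposition 1:** We have $S_j(x)\ge\max_{a\in A_j}x_a$. Place the ancestors of $j$ in its slots, and apply Lemmas 1 and 2 with zero shifts, $u_j=v_j$ and $r_a=v_a$. This gives the first inequality. The second follows from $\log(1+t/i)\ge\frac1i\log(1+t)$.

For sharpness, consider the *$k$-star*, in which $k$ products of weight $1$ each point to one product of weight $t$. Here
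$$L=\sum_{i=1}^k\log(1+t/i),\qquad\tilde L=k\log(1+t), \tag{2}$$
so $\tilde L/L\to k/H_k$ as $t\to0$. □

### 3.3. The corrected formula

We first pass to the dual of (1). Give each pair $a\succ j$ an *allowance* $s_{aj}\ge0$, and define
$$F_a(s)=-\log\mathbb E\exp\Bigl(-\sum_{j\in B_a}v_j(X_a-s_{aj})_+\Bigr),\qquad 
\Lambda(s)=\sum_jv_jS_j(s_{\cdot j})+\sum_aF_a(s).$$
Marginals of log-concave functions are log-concave (Prékopa 1973), so each $F_a$ is convex.

**Lemma 3.** *We have $L^\sharp=\inf_{s\ge0}\Lambda(s)$.*

**Proof of Lemma 3:** Fix $a$, and abbreviate $p_j=p_{aj}$ and $s_j=s_{aj}$.

*Claim:* $\Phi_a(p)=\inf_{s\ge0}\bigl\{\sum_jv_jp_js_j+F_a(s)\bigr\}$.

*Proof.* An index with $p_j=0$ drops out of both sides on letting $s_j\to\infty$. So assume that all $p_j>0$. For $0<u\le1$ set
$$r(u)=v_a+\sum_jv_j\min\{1,p_j/u\},\qquad Q(u)=\int_u^1\frac{dz}{z\,r(z)},\qquad s_j^*=Q(p_j).$$
The map $Q$ is a decreasing bijection onto $[0,\infty)$. Let $Y$ be the random variable with $\mathbb P(Y>Q(u))=u$. At $y=Q(u)$ its density is
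$$q(y)=u\,r(u)=v_au+\sum_jv_j\min\{u,p_j\}.$$
Since $du/dy=-q(y)$, we have $(\log q)'(y)=-v_a-\sum_jv_j\mathbf 1\{y>s_j^*\}$ except at finitely many points. Thus
$$q(y)=r(1)\exp\Bigl(-v_ay-\sum_jv_j(y-s^*_j)_+\Bigr).$$
It follows that $F_a(s^*)=\log(r(1)/v_a)$ and that $\partial_jF_a(s^*)=-v_j\mathbb P(Y>s_j^*)=-v_jp_j$. By convexity, $s^*$ attains the infimum. Integration by parts gives
$$\sum_jv_jp_js_j^*=-\int_0^1\frac{u\,r'(u)}{r(u)}\,du=\int_0^1\log r(u)\,du-\log r(1).$$
Adding $F_a(s^*)$ proves the claim.

Now sum over $a$. The function $\sum_{a\succ j}v_jp_{aj}s_{aj}+\sum_aF_a(s)$ is continuous, affine in $p$ on the compact convex set $\mathcal P$, and convex in $s$. The minimax theorem (Sion 1958) therefore lets us exchange $\max_p$ and $\inf_s$. The maximum over $p$ is $\Lambda(s)$. □

Below, $\mathbb E_D$ denotes expectation under the density $f$ of Lemma 1. Let $f_a$ be the marginal density of $x_a$. It is continuous and log-concave on $[0,\infty)$.

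**Lemma 4.** *We have $\mathbb E_DM\le L$ and $\sum_a\log(f_a(0)/v_a)\le L$.*

**Proof of Lemma 4:** Put $\bar x_a=\mathbb E_Dx_a$ and $N(x)=\langle v,x\rangle+M(x)$. By homogeneity, $\int e^{-\theta N}=\theta^{-n}\int e^{-N}$. Differentiating at $\theta=1$ gives $\mathbb E_DN=n$.

The relative entropy of $f$ with respect to independent exponentials of means $\bar x_a$ is therefore $L+\sum_a\log(v_a\bar x_a)$. It is nonnegative, so
$$\sum_a\log\frac1{v_a\bar x_a}\le L. \tag{3}$$
Since $\mathbb E_DM=\sum_a(1-v_a\bar x_a)$ and $1-z\le\log(1/z)$, the first assertion follows.

Log-concavity gives $f_a(0)f_a(y+z)\le f_a(y)f_a(z)$. Integrating over $y,z\ge0$ yields $f_a(0)\bar x_a\le1$. The second assertion now follows from (3). □

**Proof of Proposition 3:** For all allowances,
$$S_j(x)\le S_j(s_{\cdot j})+\sum_{a\in A_j}(x_a-s_{aj})_+ . \tag{4}$$
Lemma 1 then gives $L\le\Lambda(s)$, so $L\le L^\sharp$. The bound $L^\sharp\le\tilde L$ is immediate from (1).

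For $p\in\mathcal P$ put $\theta_a=\sum_jv_jp_{aj}/v_a$. Since $S_j(x)\ge\sum_ap_{aj}x_a$, Lemma 1 gives $L\ge\sum_a\log(1+\theta_a)$. Also,
$$\Phi_a(p)\le\int_0^1\log\frac{1+\theta_a}u\,du=\log(1+\theta_a)+1,$$
and $\Phi_a=0$ when $B_a$ is empty. Hence $L^\sharp\le L+m$.

It remains to prove that $L^\sharp\le4L$. We draw $x$ from $f$ and read allowances off the sample, using two different conditional laws of the same gap $x_a$.

*Conditioning on the other gaps.* Let $a\succ j$, and call $x(C)$ the length of a chain $C$. Let $P_0$ be the largest length of a chain in $A_j$ avoiding $a$. Let $P_1$ be the largest length of a chain in $A_j$ through $a$, not counting $x_a$. Then $S_a(x)\le P_1\le P_0\le S_j(x)$. The *slack* $\sigma_{aj}=P_0-P_1$ does not depend on $x_a$, and
$$S_j(x)=P_0+(x_a-\sigma_{aj})_+,\qquad 0\le\sigma_{aj}\le S_j(x)-S_a(x).$$
So the conditional density of $x_a$ at $y$ is
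$$v_a\exp\Bigl(F_a(\sigma)-v_ay-\sum_{j\in B_a}v_j(y-\sigma_{aj})_+\Bigr).$$

*Conditioning on the other clocks.* Define the *window* $\omega_a=\min_{j\in B_a}T_j-\max_{b\in A_a}T_b$, with $\min\emptyset=\infty$. Given the other clocks, $x_a$ has density $v_ae^{-v_ay}/(1-e^{-v_a\omega_a})$ on $(0,\omega_a)$.

Both conditional densities average to $f_a$. Letting $y\downarrow0$, monotone convergence gives
$$\mathbb E_D\,e^{F_a(\sigma)}=\frac{f_a(0)}{v_a}=\mathbb E_D\,\frac1{1-e^{-v_a\omega_a}}. \tag{5}$$
We choose the allowances $s_{aj}=\min\{\sigma_{aj},\omega_a\}$.

*Claim:* $\mathbb E_D\sum_aF_a(s)\le2L$.

*Proof.* Fix the sample. On the event $X_a\le\omega_a$ we have $(X_a-s_{aj})_+=(X_a-\sigma_{aj})_+$ for all $j$. Two nonincreasing functions of $X_a$ are nonnegatively correlated, so
$$e^{-F_a(s)}\ge\mathbb E\Bigl[\mathbf 1\{X_a\le\omega_a\}\,e^{-\sum_jv_j(X_a-\sigma_{aj})_+}\Bigr]\ge(1-e^{-v_a\omega_a})\,e^{-F_a(\sigma)}.$$
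Jensen's inequality and (5) give $\mathbb E_DF_a(s)\le2\log(f_a(0)/v_a)$. Lemma 4 completes the claim.

*Claim:* $S_j(s_{\cdot j})\le2S_j(x)$ for every $j$.

*Proof.* Take a chain $a_1\succ\dots\succ a_r$ in $A_j$. Use the window for $i<r$ and the slack for $i=r$:
$$s_{a_ij}\le T_{a_{i+1}}-S_{a_i}(x)=x_{a_{i+1}}+S_{a_{i+1}}(x)-S_{a_i}(x),\qquad s_{a_rj}\le S_j(x)-S_{a_r}(x).$$
The sum telescopes to at most $S_j(x)+\sum_{i\ge2}x_{a_i}\le2S_j(x)$, as claimed.

Lemmas 3 and 4 and the two claims now give
$$L^\sharp\le\mathbb E_D\Lambda(s)\le2\,\mathbb E_DM+2L\le4L.\qquad\square$$

### 3.4. DAGs with few incomparable ancestors

Partition each $A_j$ into chains $C_{j1},\dots,C_{jw}$.

**Proof of Proposition 2(a):** We have $S_j(x)\ge x(A_j)/w$, so $L\ge\sum_a\log(1+t_a/w)\ge\tilde L/w$. The constant array $1/w$ belongs to $\mathcal P$. By Proposition 3 and concavity of the logarithm,
$$4L\ge L^\sharp\ge\tilde L\int_0^1\min\Bigl\{1,\frac1{wu}\Bigr\}du=\frac{1+\log w}{w}\,\tilde L\ge\frac{H_w}w\,\tilde L .$$
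The $w$-star rules out any factor below $w/H_w$. □

The difficulty in (b) is that Lemma 2 has only one slot for each chain. Nodes with large $t_a$ will be placed in the shifts. Of the remaining nodes in a chain, the lowest takes the slot and gives up some of its own weight to cover the others.

**Proof of Proposition 2(b):** Put $H=H_w$, $c=H/w$ and $\tau=H^2$. For $w\ge10^7$, the bounds $16\le\log w\le H\le1+\log w$ imply
$$H^2\le\sqrt w/10,\qquad c\tau\le1/100,\qquad 2+\log(1+\tau)\le H/2. \tag{6}$$

Call $a$ *light* if $t_a\le\tau$, and *heavy* otherwise. Node $j$ *selects* the least preferred light node of each chain $C_{ji}$ that contains one, and places it in slot $(j,i)$. The shift $\alpha_{ji}$ is the sum of $x_b$ over the heavy nodes $b\in C_{ji}$. With $Y_{ji}$ as in Lemma 2, we have $S_j(x)\ge\max_iY_{ji}$.

Set $u_j=(1-ct_j)v_j$ for light $j$, and $u_j=v_j$ for heavy $j$. For light $a$ define
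$$y_a=\sum_{j\text{ selects }a}\frac{v_j}{v_a},\qquad 
\ell_a=c\sum_{\substack{j\text{ light}\\ j\text{ selects }a}}t_j\frac{v_j}{v_a},\qquad g_a=c\,v_a(t_a-y_a).$$
Then $0\le\ell_a\le y_a\le t_a$, and in the notation of Lemma 2, $U_a=v_a(y_a-\ell_a)$.

If slot $(j,i)$ holds $a$, the other light nodes of $C_{ji}$ form a chain $C'_{ji}\subseteq A_a$. Consequently,
$$(v_a-u_a)S_a(x)=c\,v(B_a)S_a(x)\ \ge\ c\sum_{(j,i)\text{ holding }a}v_j\,x(C'_{ji}).$$
Sum this over light $a$. Each light node then receives the coefficient $cv_j$ from every descendant $j$ that does not select it. Hence
$$M(x)\ge\sum_ju_j\max_iY_{ji}+\sum_{a\text{ light}}g_ax_a .$$

Insert this into Lemma 1. The factor $e^{-g_aX_a}$ changes the rate of $X_a$ to $v_a+g_a$ and multiplies the expectation by $v_a/(v_a+g_a)$. Apply Lemma 2 conditionally on the heavy coordinates, and then integrate those coordinates. With $\eta=(1-c\tau)/w$, we obtain
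$$L\ge\sum_{a\text{ heavy}}\log(1+\eta t_a)+\sum_{a\text{ light}}\frac1w\sum_{i=1}^w\log\Bigl(1+c(t_a-y_a)+\frac{y_a-\ell_a}{i}\Bigr). \tag{7}$$

*Claim:* Each heavy term of (7) is at least $c\log(1+t_a)$.

*Proof.* The function $\log(1+\eta t)-c\log(1+t)$ vanishes at $0$. Its derivative changes sign at most once, from negative to positive. So it suffices to check $t=\tau$, where (6) gives
$$\log(1+\eta\tau)\ge\frac{\tau}{2w}=\frac{cH}2\ge c\log(1+\tau).$$

*Claim:* With $\phi(t)=\min\{t,t^2\}$, each light term of (7) is at least $c\,[\log(1+t_a)+\phi(t_a)/8-\ell_a]$.

*Proof.* Deleting $\ell_a$ raises the term by at most $c\ell_a$. The resulting expression is concave in $y_a\in[0,t_a]$. Its endpoint values are $b_w(t_a)$ and $\log(1+ct_a)$, and the second is at least the first by Jensen's inequality. Thus the term is at least $b_w(t_a)-c\ell_a$.

For $t\le\tau$,
$$\log\Bigl(1+\frac ti\Bigr)-\frac{\log(1+t)}i=\int_0^t\frac{(i-1)z\,dz}{i(i+z)(1+z)}\ge\frac{\phi(t)}4\cdot\frac{i-1}{i(i+\tau)}.$$
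By (6),
$$\sum_{i=1}^w\frac{i-1}{i(i+\tau)}=H-\Bigl(1+\frac1\tau\Bigr)\sum_{i=1}^w\Bigl(\frac1i-\frac1{i+\tau}\Bigr)\ge H-\Bigl(1+\frac1\tau\Bigr)\bigl(1+\log(1+\tau)\bigr)\ge\frac H2 .$$
Hence $b_w(t)\ge c\log(1+t)+c\,\phi(t)/8$, which proves the claim.

*Claim:* $\sum_{a\text{ light}}\ell_a\le\frac1{10}\sum_{a\text{ light}}\phi(t_a)$.

*Proof.* For $0\le t\le\tau$ and $\rho\ge0$,
$$t\rho\le\frac{H}{2\sqrt w}\,\phi(t)+\frac{H\sqrt w}2\,\phi(\rho).$$
For $\rho\le1$ this is the arithmetic–geometric mean inequality together with $t^2\le H^2\phi(t)$. For $\rho>1$ it follows from $t\le H^2\le H\sqrt w/2$.

Apply it with $t=t_j$ and $\rho=v_j/v_a$ whenever a light $j$ selects $a$. Each $j$ selects at most $w$ nodes. Since $\phi$ is increasing and superadditive, $\sum_{j\in B_a}\phi(v_j/v_a)\le\phi(t_a)$. Therefore
$$\sum_{a\text{ light}}\ell_a\le cH\sqrt w\sum_{a\text{ light}}\phi(t_a),$$
and $cH\sqrt w=H^2/\sqrt w\le1/10$.

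Substituting the three claims into (7) gives $L\ge c\tilde L$. □

**Proof of Proposition 2(c):** Exactly one node $y$ has two parents, and all other nodes have at most one. Two maximal paths therefore lead upward from $y$, and they coincide once they meet again. Let $C_1,C_2$ be their disjoint parts.

For $j\in\Psi(y)$ we have $S_j(x)=x(A_j\setminus(C_1\cup C_2))+\max\{x(C_1),x(C_2)\}$. For all other $j$ we have $S_j(x)=x(A_j)$. Put $h_a=v(\Psi(a))$, and let $Z$ be exponential with rate $h_y$. By Lemma 1,
$$\lambda(D)=\mathbb E[\Gamma_1(Z)\Gamma_2(Z)]\prod_{a\notin C_1\cup C_2}\frac{v_a}{h_a},\qquad 
\Gamma_i(z)=\int_{x\ge0,\ x(C_i)<z}\ \prod_{a\in C_i}v_ae^{-(h_a-h_y)x_a}\,dx_a .$$
Let $\|\cdot\|_h$ be the $L^2$ norm for the exponential law of rate $h$. Define $(K_dG)(z)=\int_0^z d\,e^{-ds}G(s)\,\mathrm ds$.

*Claim:* If $d,h'>0$ and $h=d+h'$, then $\|K_dG\|_{h'}\le(d/h)^{3/4}\|G\|_h$.

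*Proof.* Transferred isometrically to $L^2(\mathbb R_+)$, the operator has kernel
$$\kappa(z,s)=d\sqrt{h'/h}\;e^{-h'z/2+(h'-d)s/2}\,\mathbf 1\{s<z\}.$$
So $\kappa^*\kappa$ has kernel $(d^2/h)\,e^{(h'-d)(s+s')/2-h'\max\{s,s'\}}$. The square of this kernel integrates to $(d/h)^3$. That integral bounds $\|\kappa^*\kappa\|^2=\|\kappa\|^4$, which proves the claim.

Write $C_i=\{a_1\succ\dots\succ a_r\}$ and $a_{r+1}=y$, and put $d_l=h_{a_l}-h_{a_{l+1}}\ge v_{a_l}$. Changing variables to partial sums gives $\Gamma_i=\bigl(\prod_lv_{a_l}/d_l\bigr)K_{d_r}\cdots K_{d_1}1$. Thus
$$\|\Gamma_i\|_{h_y}\le\prod_l\frac{v_{a_l}}{d_l}\Bigl(\frac{d_l}{h_{a_l}}\Bigr)^{3/4}\le\prod_{a\in C_i}\Bigl(\frac{v_a}{h_a}\Bigr)^{3/4}.$$
Cauchy–Schwarz now gives $\lambda(D)\le\tilde\lambda(D)^{3/4}$. The $2$-star shows sharpness. □

## 4. Evaluation of the bounds

### 4.1. A single DAG

On the $k$-star with equal weights, (2) gives $L=\log(k+1)$ and $\tilde L=k\log2$. JMV also bound $L$ from below by deleting edges until a rooted forest remains, which here gives only $\log2$. So neither of their bounds is within a constant factor of $L$.

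In (1), concavity and symmetry make $p=1/k$ optimal. Integration gives
$$L^\sharp=L+k\log(1+1/k)-\log2<L+0.31 .$$

### 4.2. The fitted model

The error in $\tilde L$ can carry over to the fitted weights. For a panel of DAGs, let $\mathcal L(v)$ be the sum of their exact losses. Let $\tilde v$ and $v^\sharp$ minimize the sums of $\tilde L$ and of $L^\sharp$, whenever these minimizers exist.

**Proposition 4.** *Every panel satisfies $\mathcal L(v^\sharp)\le4\inf\mathcal L$. If all its DAGs have $k(D)\le k$, then $\mathcal L(\tilde v)\le(k/H_k)\inf\mathcal L$. For every $k$ there is such a panel with*
$$\mathcal L(\tilde v)\ge\frac{k}{1+3\log_2(k+1)}\,\inf\mathcal L .$$

**Proof of Proposition 4:** The upper bounds follow by summing Propositions 3 and 1 over the panel.

For the lower bound, take disjoint groups $G_0,\dots,G_k$ of $k$ products each, and two kinds of customers.

- For each $i\ge1$ and $y\in G_i$, three customers have the star in which all of $G_{i-1}$ points to $y$.
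- For each $y\in G_k$ and $a\in G_0$, one customer has the single edge $y\succ a$.

The total of $\tilde L$ is a sum of terms $\log(1+v_j/v_a)$ over the edges $(a,j)$ of a strongly connected multigraph. Modulo a common shift, it is coercive and strictly convex in the log-weights. Its minimizer is therefore unique up to scale, and by symmetry it is constant on each group.

Let $e^{\xi_i}$ be the ratio of the weight on $G_i$ to the weight on $G_{i-1}$. The objective becomes
$$k^2\Bigl[3\sum_{i=1}^k\log(1+e^{\xi_i})+\log\bigl(1+e^{-\sum_i\xi_i}\bigr)\Bigr].$$
Stationarity gives $3e^{\xi_i}/(1+e^{\xi_i})<1$, so $e^{\xi_i}<1/2$. The single-edge customers alone then give $\mathcal L(\tilde v)\ge k^3\log2$. Equal weights give $\mathcal L=3k^2\log(k+1)+k^2\log2$. Dividing proves the bound. □

## 5. Comparison with earlier bounds

**MNL likelihoods.** The guarantee of JMV is additive and depends on the weights. It reads $\tilde L-L\le p\log(1+\ell\Delta)$, where $p$ counts the nodes that reach a node of in-degree at least two, $\ell=\max_a|\Psi(a)|$, and $\Delta=\max_{a\succ j}v_j/v_a$. Zhu et al. (2026) prove an additive, weight-dependent guarantee for a different surrogate on completely layered DAGs. Ma, Zhang and Mei (2022) treat general DAGs by keeping a layered part and integrating numerically. Up to normalization, $\tilde L$ is also the GraphDPO loss of Liu et al. (2026), so Propositions 1 and 2 apply to it.

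We know of no earlier explicit convex surrogate whose ratio to $L$ is bounded over all DAGs and weights. Randomized integration of log-concave functions (Lovász and Vempala 2006) can estimate $\lambda(D)$ to arbitrary accuracy, but it does not supply such a formula.

**Linear extensions.** With equal weights, $n!\,\lambda(D)$ is the number $e(D)$ of linear extensions. The bound $\tilde\lambda\le\lambda$ is then the inequality of Björner and Wachs (1989); see Chan and Pak (2023) for a survey. Proposition 1 supplies a converse:
$$\prod_a|\Psi(a)|^{-1}\le\frac{e(D)}{n!}\le\prod_a|\Psi(a)|^{-H_k/k}.$$
For biregular orders of height two with equal weights, the first inequality of Proposition 1 is due to Brightwell and Tetali (2003). The additive estimate $L^\sharp\le L+m$ is a weighted counterpart of the entropy bound of Kahn and Kim (1995). An additive error of order $n$ gives no relative guarantee when $L=o(n)$, whereas the factor $4$ still applies.

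**Techniques.** The use of Finner's inequality in Lemma 2 follows the treatment of graph homomorphisms by Lubetzky and Zhao (2015). Given Lemma 1, the first inequality of Proposition 1 also follows from Theorem 1.12 of Sah et al. (2020). Inequality (4) is the critical-path bound of Meilijson and Nádas (1979), used here with separate allowances for each descendant. Windows are a known statistic of random linear extensions; see Aires and Kahn (2025).
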